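# A spacing test for marginal linear effects in quantile regression with $e^{o(n)}$ predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** We test whether any of $p$ predictors has a marginal linear effect on a quantile of the response. Xu and An (2024) state that a multiplier bootstrap for the largest sample quantile correlation has correct size under conditions that include $\log^7(pn)=o(n)$. We show that its size can tend to one under those conditions. We then calibrate the largest correlation by its distance from its competitors. This spacing has a standard exponential null limit whenever $p\to\infty$ and $\log p=o(n)$, far beyond the range $\log p=o(n^{1/3})$ of Gaussian approximation. The predictors may be arbitrarily dependent, provided a vanishing perturbation is added when they include near duplicates. We derive the local power of the spacing, and show that the resulting test attains the sharp detection boundary. The results extend to predictors with only $2+\delta$ moments and to censored responses.

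**Keywords** High dimension · Marginal quantile regression · Quantile correlation · Spacing test · Stein's method · Censored data

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes how predictors act on a chosen part of the response distribution. When predictors far outnumber observations, a first question is whether any of them has an effect. Let $Y$ be a continuous response, let $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$, fix $\tau\in(0,1)$, and put $\psi_\tau(u)=\tau-I(u\le0)$. The marginal slopes are defined by

$$(\alpha_{\tau,k},\theta_{\tau,k})=\arg\min_{a,\theta}E\{(Y-a-\theta X_k)\psi_\tau(Y-a-\theta X_k)-Y\psi_\tau(Y)\}.\tag{1}$$

From $n$ independent copies of $(Y,\mathbf x)$ we wish to test

$$H_0:\ \theta_{\tau,1}=\dots=\theta_{\tau,p}=0.$$

Wang et al. (2018) treated fixed $p$ by adaptive resampling, and Tang et al. (2022) studied a maximum-score test with control variables. Xu and An (2024) applied the multiplier bootstrap of Chernozhukov et al. (2013) to the largest sample quantile correlation. Their Theorem 1 asserts asymptotically exact size for light-tailed predictors with arbitrary covariance, under a condition that requires $\log^7(pn)=o(n)$.

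The Gaussian approximation behind such tests has since reached its limit. Chernozhukov et al. (2022) lowered the exponent 7 to 5, and Lopes and Masini (2026) obtained nearly $n^{-1/2}$ rates. Chernozhukov et al. (2026) proved a sharp bound for bounded observations with arbitrary covariance, which gives the range $\log p=o(n^{1/3})$. We go past this range by using a pivot that does not require the law of the maximum. Our contributions are the following.

- Theorem 1 of Xu and An (2024) is false as stated (Proposition 1).
- A spacing test has asymptotically exact size for all $\log p=o(n)$ and arbitrary covariance, with no bandwidth or density estimate (Theorem 1).
- We find the law of the spacing under local alternatives, and the test attains the optimal detection constant (Theorem 2). If $\log p\ge cn$, no test can uniformly detect a vanishing effect (Proposition 2).
- The same range holds under $2+\delta$ marginal moments and under right censoring (Theorem 3). This includes a power analysis with censoring, a problem Xu and An left open for their test.

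The form of our statistic is that of the first-step covariance statistic of Lockhart et al. (2014). For Gaussian data, Taylor et al. (2016) gave an exact version, whose power was studied by Azaïs et al. (2018). The closest non-Gaussian result known to us is that of Tian and Taylor (2017, Corollary 2 of the arXiv version). It assumes a known variance, correlations bounded away from one, and $(\log p)^{7+\epsilon}=o(n^{1/2})$. Our main technical contribution is the exponential limit throughout $\log p=o(n)$, with estimated variances and an estimated quantile.

Exact size alone can also be obtained by sample splitting (Luedtke and van der Laan 2018; Kim and Ramdas 2024), for which detection rates are known. Our main test uses the whole sample symmetrically, and its power guarantees are sharp in the constant.

Section 2 constructs the test and Section 3 states its properties. Section 4 treats heavy tails and censoring, and Section 5 concludes. All proofs are in the Appendix.

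## 2 Methodology

The law of $(Y,\mathbf x)$ may depend on $n$. The level $\alpha\in(0,1)$ is fixed, and $c,C$ are positive constants not depending on $n$. We write

$$\ell=\log(2p),\qquad \omega=(\ell/n)^{1/2},\qquad h=\log[e\vee\{\ell\wedge(n/\ell)\}],\qquad J=\{\pm1,\dots,\pm p\}.$$

We use the convention $0/0=0$.

### 2.1 Quantile correlation and the estimated quantile

Let $Q$ be the $\tau$th quantile of $Y$, and put $\psi=\psi_\tau(Y-Q)$. Define

$$s_{jk}=E\{\psi^2(X_j-EX_j)(X_k-EX_k)\},\qquad s_k=s_{kk}^{1/2},\qquad \rho_k=\operatorname{cov}(\psi,X_k)/s_k .$$

This is the quantile correlation of Li et al. (2015), with $s_k^2$ in place of $\tau(1-\tau)\operatorname{var}(X_k)$. The two agree if $\tau=1/2$, or if $(X_k-EX_k)^2$ is uncorrelated with $\psi$. The equation $\rho_k=0$ is the first-order condition for a zero slope in the convex problem (1). Thus $H_0$ says that every $\rho_k$ vanishes.

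Let $\hat Q$ be the $\lceil n\tau\rceil$th order statistic of the responses, and let $\bar X_k$ and $\hat\sigma_k^2$ be the mean and variance of the empirical law of $X_k$. Xu and An use the statistic

$$\max_k\ \{n\tau(1-\tau)\hat\sigma_k^2\}^{-1/2}\Big|\sum_i\psi_\tau(Y_i-\hat Q)(X_{ik}-\bar X_k)\Big|.$$

They obtain its critical value by multiplying the summands by independent standard normal variables.

**Proposition 1** *Let $\tau=1/2$, let $n$ be even, and let $p=\lfloor n^{1/4}\rfloor$. Let $Y$ be uniform on $(0,1)$. Given $Y$, let the $X_k$ be independent signs with mean*

$$m(Y)=\tfrac12\cos\{\pi n^{1/3}(Y-\tfrac12)\}\,I(|Y-\tfrac12|\le n^{-1/3}).$$

*Then $H_0$ and the assumptions of Theorem 1 of Xu and An (2024) hold, but their test rejects with probability tending to one.*

The error in $\hat Q$ shifts the $k$th statistic by a random multiple of $E(X_k\mid Y=Q)-EX_k$, which need not vanish under $H_0$. This term appears in the fixed-dimensional limit law of Li et al. (2015), but the multiplier bootstrap omits it.

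### 2.2 The spacing statistic

Put $I_i=I(Y_i>\hat Q)$ and $a_i=I_i-\bar I$, where $\bar I=n^{-1}\sum_iI_i$. Define

$$\hat s_{jk}=\frac1n\sum_ia_i^2(X_{ij}-\bar X_j)(X_{ik}-\bar X_k),\qquad \hat s_k=\hat s_{kk}^{1/2},\qquad \hat\rho_k=\frac1{n\hat s_k}\sum_ia_iX_{ik}.$$

The statistic has a plain version, $d=0$, and a perturbed version, $d=1/h$. With independent standard normal $\zeta_k$, independent of the data, let

$$T_k=\frac{\sqrt n\,\hat\rho_k+\sqrt d\,\zeta_k}{\sqrt{1+d}},\qquad \hat r_{jk}=\frac{\hat s_{jk}/(\hat s_j\hat s_k)+d\,I(j=k)}{1+d}.$$

Extend these to $J$ by $T_{-k}=-T_k$ and $\hat r_{-j,k}=\hat r_{j,-k}=-\hat r_{jk}$. Let $M=\max_{k\in J}T_k$, and let $\hat k$ be the first maximizer in a fixed ordering of $J$. The spacing statistic is

$$\Lambda=M\min_{j\in J\setminus\{\hat k\}}\frac{M-T_j}{1-\hat r_{j\hat k}} .$$

It needs only one column of $\hat r$, so it costs $O(np)$ operations.

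The motivation is as follows. The law of $M$ is sensitive to shifts of order $1/M$. The law of the gap below $M$ depends only on the local rate at which the tails decay, and a shift of order $o(M)$ does not change that rate to first order. Skewness, studentization and the error in $\hat Q$ all produce shifts of this harmless size.

### 2.3 The testing procedure

(S1) Compute $M$ and $\Lambda$.

(S2) With fresh independent standard normal variables $e_i$ and $\zeta_k^*$, form

$$T_k^*=(1+d)^{-1/2}\Big\{n^{-1/2}\hat s_k^{-1}\sum_ie_ia_i(X_{ik}-\bar X_k)+\sqrt d\,\zeta_k^*\Big\}.$$

Let $\hat c$ be the conditional upper $\alpha$-quantile of $\max_k|T_k^*|$.

(S3) Reject $H_0$, written $\Psi=1$, if $\Lambda>\log(1/\alpha)$ or $M>(1+1/h)\hat c$.

The spacing determines the size. The second rule has vanishing null probability and serves only to add power, in the manner of Fan et al. (2015). One may skip (S2) and replace $\hat c$ by its upper bound $\{2\log(2p/\alpha)\}^{1/2}$. Everything below except Theorem 2(iii) then remains true. The idea of adding noise before selection is taken from Tian and Taylor (2018).

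## 3 Theoretical properties

Let $X_k^\circ$ be $X_k$ standardized to mean zero and variance one, and let $U=F_Y(Y)$. We use four conditions.

(A1) $p\to\infty$ and $\log p=o(n)$.

(A2) $\max_kE\exp\{(X_k^\circ/K_n)^2\}\le2$, where $K_n\le C(n/\ell)^{(1-\kappa)/2}$ for some fixed $\kappa\in(0,1)$.

(A3) $F_Y$ is continuous, and $\max_kE\{(X_k^\circ)^2\mid U=u\}\le C$ for almost every $u$ in a fixed neighborhood of $\tau$.

(A4) Either $d=1/h$, or $d=0$ and $\max_{j\ne k}|\operatorname{corr}(X_j,X_k)|\le1-c/h$.

Condition (A2) concerns only marginal laws. It covers both the sub-Gaussian and the bounded designs of Xu and An. Condition (A3) holds if, near $Q$, the density $f_Y$ is bounded below and the conditional densities $f_{Y\mid X_k}$ are uniformly bounded above. It replaces their (C3)–(C4), which ask for uniform integrability in place of the upper bound. Condition (A4) places no restriction on the dependence for the perturbed test. For the plain test it excludes only near duplicates, so strong factors and singular covariance matrices are allowed.

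**Theorem 1** *Assume (A1)–(A4). Under $H_0$, $P(\Lambda>x)\to e^{-x}$ for every $x>0$, and $P(\Psi=1)\to\alpha$.*

Since the law may change with $n$, the convergence is uniform over null laws that satisfy the conditions with common constants.

For the power, put $\mu_k=\{n/(1+d)\}^{1/2}\rho_k$ and $\mu_{-k}=-\mu_k$. Let $A=\{k\in J:\mu_k\ne0\}$ be the active set, and let $M_0=\max_{k\in J}(T_k-\mu_k)$.

**Theorem 2** *Assume (A1)–(A4).*

*(i) If $\max_k|\rho_k|\ge(1+\epsilon_0)(2\log p/n)^{1/2}$ for a fixed $\epsilon_0>0$, then $P(\Psi=1)\to1$.*

*In the remaining parts, suppose that $\max_k|\rho_k|=O(\omega)$.*

*(ii) For every $x>0$ and all nonrandom sets $S=S_n\subset J$,*

$$P(\Lambda>x,\ \hat k\in S)=E\big[I(\hat k\in S)\exp\{-x(1-\mu_{\hat k}/M)_+\}\big]+o(1).\tag{2}$$

*(iii) If $c^\circ$ is the exact upper $\alpha$-quantile of $M_0$, then $\hat c/c^\circ\to1$ in probability.*

*(iv) $P(\Psi=1,\hat k\notin A)=\alpha P(\hat k\notin A)+o(1)$. If also $\log(1+|A|)=o(\ell/h)$, then*

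$$P(\Psi=1)=\alpha+(1-\alpha)P(\hat k\in A)+o(1).$$

Part (i) is the counterpart of Theorem 2 of Xu and An, without their weak dependence condition (C5). By part (iii), the threshold for $M$ adapts to the dependence and agrees to first order with the infeasible exact threshold. Part (iv) says that, under sparsity, the test asymptotically rejects whenever the leading predictor is active.

The next bound follows from the standard truncated likelihood argument (see Ingster et al. 2010).

**Proposition 2** *Let $p\to\infty$, $\theta\to0$ and $\limsup n\theta^2/(2\log p)<1$. There are laws $P_0,\dots,P_p$, each with independent symmetric signs as predictors, such that $H_0$ holds under $P_0$, $\rho_k=\theta$ under $P_k$, and every test satisfies $\min_{k\ge1}P_k(\text{reject})\le P_0(\text{reject})+o(1)$.*

The constant in Theorem 2(i) is therefore optimal. Moreover, $\log p=o(n)$ is the whole range in which vanishing effects can be detected uniformly.

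## 4 Extension to heavy-tailed predictors and censored responses

Set aside a pilot sample of size $n_0\asymp n/h$, where $n$ now counts the remaining observations. The pilot is a vanishing fraction of the data, and the test is computed from the rest.

For heavy tails, clip each predictor at its $\lceil12\ell\rceil$th smallest and largest pilot values. This trimming rule follows Lugosi and Mendelson (2021).

For censoring, suppose that we observe $Y^\dagger=Y\wedge Y_c$ and $I(Y\le Y_c)$, under the following condition.

(A5) $Y_c$ is continuous and independent of $(Y,\mathbf x)$, the law of $(Y,Y_c)$ is fixed, and $P(Y_c>Q)>0$. Near $Q$, $Y$ has a continuous positive density and $Y_c$ has a bounded density.

Put $\psi^\dagger=I(Y^\dagger>Q)-P(Y^\dagger>Q)$. Then $\operatorname{cov}(\psi^\dagger,X_k)=P(Y_c>Q)\operatorname{cov}(\psi,X_k)$, so replacing $\psi$ by $\psi^\dagger$ leaves $H_0$ unchanged. We use the labels $I_i=I(Y_i^\dagger>\tilde Q)$, where $\tilde Q$ is the Kaplan–Meier $\tau$th quantile of the pilot.

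**Theorem 3** *(i) With clipped predictors, Theorems 1 and 2 hold when (A2) is replaced by $\max_kE|X_k^\circ|^{2+\delta}\le C$ for a fixed $\delta>0$. The hypothesis and the $\rho_k$ still refer to the unclipped predictors.*

*(ii) Under (A5), Theorems 1 and 2 and part (i) hold for the censored test, with $\psi^\dagger$ in place of $\psi$ in the definitions of $s_k$ and $\rho_k$.*

For comparison, with $\delta\le1$ the Gaussian tail approximations for self-normalized maxima in Wu et al. (2026) reach thresholds of order $\sqrt{\log p}$ only if $\log p=o(n^{\delta/(2+\delta)})$.

## 5 Discussion

The top spacing remains pivotal well after Gaussian approximation of the maximum has failed, and it is insensitive to the estimated quantile. Proposition 3 below is not specific to quantiles and may be useful for other maximum-type tests.

The results have three limitations. They concern a new calibration and do not rescue the original bootstrap test. The version that allows near duplicates is randomized. Finally, $h$ grows slowly and we report no simulations, so accuracy at moderate sample sizes remains to be studied.

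## Appendix: Lemmas and proofs

Except in Section A.5, (A1) is in force, so that $h\to\infty$. We take $n$ large throughout.

### A.1 Standard inequalities

**Lemma 1** *(a) Let $Z,Z'$ be centered Gaussian vectors in $\mathbb R^N$, $N\ge2$, and let $v=\max_kEZ_k^2$. Then $\operatorname{var}(\max_kZ_k)\le v$ and*

$$c\min_{j\ne k}\{E(Z_j-Z_k)^2\log N\}^{1/2}\le E\max_kZ_k\le(2v\log N)^{1/2}.$$

*If the two covariance matrices differ entrywise by at most $\epsilon$, then $|E\max_kZ_k-E\max_kZ_k'|\le C(\epsilon\log N)^{1/2}$.*

*(b) If $F$ is a square integrable function of independent $z_1,\dots,z_n$, and $F^{(i)}$ does not depend on $z_i$, then $\operatorname{var}F\le\sum_iE(F-F^{(i)})^2$.*

*(c) If $\xi_1,\dots,\xi_n$ are independent and $E(\xi_i^2e^{|\xi_i|/R})\le v$, then $|\bar\xi-E\bar\xi|\le C(\sqrt v\,\omega+R\omega^2)$ with probability at least $1-2e^{-3\ell}$.*

The comparison bound in (a) is due to Chatterjee; see Adler and Taylor (2007, Theorem 2.2.5). The other statements, which include the inequalities of Sudakov, Efron–Stein and Bernstein, are in Boucheron et al. (2013).

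### A.2 A general limit theorem for the top spacing

Let $z_1,\dots,z_n$ be independent. For $k\in J$, let $T_k$ be a function of all of them, let $T_k^{(i)}$ be a function of all but $z_i$, and let $V_{ik}$ and $B_{ik}$ be functions of $z_i$. Put $W_k=n^{-1/2}\sum_iV_{ik}$. Suppose there are numbers $L\ge1$, $\varepsilon$, $r_{jk}$ and $\mu_k=-\mu_{-k}$, with $L\omega\le\varepsilon$ and $h^{11}\varepsilon\to0$, for which the following hold.

(B1) $EV_{ik}=0$ and $|n^{-1}\sum_iEV_{ij}V_{ik}-r_{jk}|\le\varepsilon$. With $g_{jk}=1-r_{jk}$, we have $g_{kk}=0$ and $c/h\le g_{jk}\le2$ for $j\ne k$.

(B2) $|V_{ik}|\le B_{ik}$ and $|\sqrt n(T_k-T_k^{(i)})-V_{ik}|\le\varepsilon B_{ik}$. Also $E(B_{ik}^qe^{B_{ik}/L})\le CL^{q-2}$ for $q=2,3$.

(B3) $|T_k-\mu_k-W_k|\le\varepsilon\sqrt\ell$ and $|\mu_k|\le C\sqrt\ell$.

Condition (B2) also gives $E(B_{ik}e^{B_{ik}/L})\le C$. All these moment bounds persist for the maximum of any three of the $B_{ik}$.

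The next lemma is an approximate Stein identity, of the kind used for spin glasses by Carmona and Hu (2006). Its error is relative to $Ef(T)$, which allows summation over $k$.

**Lemma 2** *Fix $k\in J$, $q\in\{1,2\}$, numbers $0\le b_j\le b:=h^5\sqrt\ell$, and real numbers $c_j$. For $t\in\mathbb R^J$ put*

$$e_j(t)=e^{b_j(t_j-t_k)+c_j},\qquad f=\Big(\sum_je_j\Big)^{-q},\qquad w_j=e_j\Big/\sum_le_l .$$

*Then*

$$\Big|E\{W_kf(T)\}-qE\Big\{f(T)\sum_jw_j(T)b_jg_{jk}\Big\}\Big|\le Ch^{10}\varepsilon\sqrt\ell\;Ef(T).$$

*Proof.* Fix $i$, and let $E_i$ integrate over $z_i$. Write $f^i=f(T^{(i)})$ and $w_j^i=w_j(T^{(i)})$, which do not depend on $z_i$. Put

$$\Delta=T-T^{(i)},\qquad y_j=b_j(\Delta_j-\Delta_k),\qquad H=\log\sum_jw_j^ie^{y_j}.$$

Then $f(T)=f^ie^{-qH}$. By (B2), $|y_j|\le4bn^{-1/2}(B_{ij}\vee B_{ik})$, and $bn^{-1/2}=o(1/L)$.

Convexity and $\log x\le x-1$ give

$$1-q\sum_jw_j^i(e^{y_j}-1)\le e^{-qH}\le\sum_jw_j^ie^{-qy_j}.$$

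Hence $|e^{-qH}-1+q\sum_jw_j^iy_j|\le2\sum_jw_j^iy_j^2e^{2|y_j|}$. Multiply by $\sqrt nV_{ik}f^i$ and apply $E_i$. Since $EV_{ik}=0$, (B2) yields

$$\sqrt nE_i\{V_{ik}f(T)\}=qf^i\sum_jw_j^ib_jE\{V_{ik}(V_{ik}-V_{ij})\}+f^i\,O(b\varepsilon+b^2L/\sqrt n).\tag{3}$$

Next, $f(T)w_j(T)=f^iw_j^ie^{y_j-(q+1)H}$, and the same two inequalities give

$$1-|y_j|-3\sum_lw_l^i(e^{|y_l|}-1)\le e^{y_j-(q+1)H}\le\sum_lw_l^ie^{|y_j|+3|y_l|}.$$

Therefore $E_i\{f(T)w_j(T)\}=f^iw_j^i\{1+O(b/\sqrt n)\}$ uniformly in $j$. Summing over $j$ gives $E_if(T)=f^i\{1+O(b/\sqrt n)\}$.

We may thus replace $f^iw_j^i$ and $f^i$ in (3) by these conditional expectations without changing the order of the error. Take expectations, average over $i$, and use (B1) together with $b^2L/\sqrt n\le h^{10}\varepsilon\sqrt\ell$. ∎

Define $M$ and $\hat k$ as before, and put

$$D=\min_{j\ne\hat k}\frac{M-T_j}{g_{j\hat k}},\qquad\lambda=EM,\qquad\lambda_0=E\max_kW_k .$$

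Let $Z$ be a centered Gaussian vector with the covariance of $W$.

**Proposition 3** *Assume (B1)–(B3).*

*(a) For every nonempty $S\subset J$, $|E\max_SW_k-E\max_SZ_k|\le C\sqrt\ell/h^2$.*

*(b) Both $\lambda$ and $\lambda_0$ lie in $[c\sqrt{\ell/h},\,C\sqrt\ell]$, and $E|M-\lambda|+E|\max_kW_k-\lambda_0|\le C\sqrt\ell/h^2$.*

*(c) Formula (2) holds for any statistic $\Lambda=\lambda D\{1+o_P(1)\}$.*

*Proof of (a).* We use Lindeberg's method with a smooth maximum, as in Chatterjee (2005). Put $\beta=h^2\sqrt\ell$ and $F_S(t)=\beta^{-1}\log\sum_{k\in S}e^{\beta t_k}$. Then $0\le F_S(t)-\max_St_k\le\sqrt\ell/h^2$.

Replace the vectors $V_i$ one at a time by independent Gaussian vectors with the same first two moments. For probability weights $w_j$, the third derivative of $s\mapsto\log\sum_jw_je^{sy_j}$ is a third central moment under tilted weights. On $[0,1]$ it is therefore bounded by $8\sum_{j,l}w_jw_l|y_j|^3e^{|y_j|+|y_l|}$.

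In each replacement, $y$ is $\beta/\sqrt n$ times the summand being exchanged, and the weights are independent of that summand. The terms of order at most two cancel. By (B2), the total error is at most $C\beta^2L/\sqrt n\le Ch^4\varepsilon\sqrt\ell$.

*Proof of (b).* By (B1), $E(Z_j-Z_k)^2\ge c/h$ for $j\ne k$. Part (a) and Lemma 1(a) then give the bounds on $\lambda_0$. Taking expectations in (B3) shows that

$$\max_k|\mu_k|\le\lambda+\varepsilon\sqrt\ell.\tag{4}$$

Hence $\lambda_0\le2\lambda+2\varepsilon\sqrt\ell$. Also $\lambda\le\lambda_0+C\sqrt\ell$, so the bounds on $\lambda$ follow.

With $\Delta=T-T^{(i)}$, we have $|F_J(T)-F_J(T^{(i)})|\le\sum_jw_j|\Delta_j|e^{\beta|\Delta_j|}$ for probability weights not depending on $z_i$. The mean square of this bound is at most $C/n$. Lemma 1(b) gives $\operatorname{var}F_J(T)\le C$, so $E|M-\lambda|\le C+2\sqrt\ell/h^2$. The same argument applies to $W$, and $\sqrt\ell/h^2\to\infty$.

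*Proof of (c). Step 1: the leader is isolated.* Let $\pi_k=e^{\beta T_k}/\sum_je^{\beta T_j}$. Apply Lemma 2 with $q=1$, $b_j=\beta$ and $c_j=0$, and sum over $k$. This gives

$$\beta E\sum_{j,k}\pi_j\pi_kg_{jk}\le E\sum_k\pi_kW_k+Ch^{10}\varepsilon\sqrt\ell\le C\sqrt\ell .$$

The double sum is at least $(c/h)(1-\sum_k\pi_k^2)\ge(c/h)(1-\pi_{\hat k})$. Thus $E(1-\pi_{\hat k})\le C/h$, and

$$\Xi:=\sum_{j\ne\hat k}e^{-\beta(M-T_j)}=o_P(1).$$

*Step 2: a smooth indicator.* Let $\gamma=h\beta$, so that $\gamma/\lambda\to\infty$. For $x\ge0$ define

$$f_k(x)=\Big[1+\sum_{j\ne k}\exp\Big\{\gamma\Big(x-\frac{T_k-T_j}{g_{jk}}\Big)\Big\}\Big]^{-2}.$$

This is the square of a logistic smoother like that of Chernozhukov et al. (2026). Squaring makes the $f_k$ summable. Indeed, if $T_k$ is the $m$th largest coordinate, with ties broken by the fixed ordering, then the bracket is at least $m$ and at least $e^{\gamma(M-T_k)/2}$. So $f_k(x)\le m^{-3/2}e^{-\gamma(M-T_k)/4}$, and

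$$\sum_kf_k(x)\le3,\qquad\sum_kf_k(x)(M-T_k)\le C/\gamma,\qquad\sum_{k\ne\hat k}f_k(x)\le\Xi.\tag{5}$$

For $j\ne\hat k$, the ratio $(M-T_j)/g_{j\hat k}$ is at least $D$ and at least $(M-T_j)/2$. Consequently

$$e^{\gamma(x-D)}\le f_{\hat k}(x)^{-1/2}-1\le\Xi\,e^{\gamma\{x-(1-2/h)D\}}.\tag{6}$$

Put $G_k(x)=Ef_k(x)$. By (5), (6) and bounded convergence,

$$\sum_k|G_k(0)-P(\hat k=k)|\to0.\tag{7}$$

*Step 3: a differential equation.* Apply Lemma 2 with $q=2$ and $b_k=c_k=0$, and with $b_j=\gamma/g_{jk}$ and $c_j=\gamma x$ for $j\ne k$. These $b_j$ are at most $Ch^4\sqrt\ell$. For this choice, $2f\sum_jw_jb_jg_{jk}=-f_k'(x)$. Hence

$$|G_k'(x)+E\{W_kf_k(x)\}|\le Ch^{10}\varepsilon\sqrt\ell\,G_k(x).$$

Let $\nu_k=(\lambda-\mu_k)_+$. By (B3) and (4),

$$|W_k-\nu_k|\le(M-T_k)+|M-\lambda|+2\varepsilon\sqrt\ell .$$

Together with (5) and part (b), this yields

$$\sup_{x\ge0}\sum_k|G_k'(x)+\nu_kG_k(x)|\le C\big(\gamma^{-1}+\sqrt\ell/h^2+h^{10}\varepsilon\sqrt\ell\big)=o(\lambda).$$

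Now $G_k(x)-G_k(0)e^{-\nu_kx}=\int_0^xe^{-\nu_k(x-y)}(G_k'+\nu_kG_k)(y)\,dy$. Using (5) and (7), we obtain for each fixed $x\ge0$

$$E\{I(\hat k\in S)f_{\hat k}(x/\lambda)\}=P_n(x)+o(1),\qquad P_n(x):=E\{I(\hat k\in S)e^{-x\nu_{\hat k}/\lambda}\}.$$

*Step 4: removing the smoothing.* Fix $0<x'<x<x''$. By (6), $f_{\hat k}(x'/\lambda)=1-o_P(1)$ on $\{\Lambda>x\}$, and $f_{\hat k}(x''/\lambda)=o_P(1)$ on $\{\Lambda\le x\}$. Therefore

$$P_n(x'')-o(1)\le P(\Lambda>x,\hat k\in S)\le P_n(x')+o(1).$$

Since $P_n(x')-P_n(x'')\le(x''-x')/x'$, the middle term equals $P_n(x)+o(1)$. Finally, (4) and $M/\lambda\to1$ in probability give $\nu_{\hat k}/\lambda=(1-\mu_{\hat k}/M)_++o_P(1)$. ∎

### A.3 Proofs of Theorems 1 and 2

The test is invariant to the location and scale of each predictor, so take $X_k=X_k^\circ$. Then $\tau_0\le s_k\le1$, where $\tau_0=\tau\wedge(1-\tau)$. Put

$$\eta=\omega^{\kappa/2},\qquad L=\eta/\omega,\qquad t=\ell^{1/4}n^{-1/2},\qquad\varepsilon=C(\eta+\ell^{-1/4}).$$

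We have $t\le\omega\le\eta$ and $\varepsilon\le Ce^{-ch}$.

*Step 1: conditioning.* Let $\mathcal E_0=\{Y>Q\}$. We construct a $\sigma$-field $\mathcal G$ that determines the labels $I_i$ and an event $\mathcal E_1$ concerning a generic observation. The following will hold with probability tending to one.

(G1) $|\bar I-P(\mathcal E_0)|\le t$ and $\max_kE\{(1+X_k^2)I(\mathcal E_0\triangle\mathcal E_1)\}\le t$.

(G2) Given $\mathcal G$, the $\mathbf x_i$ are independent. Each has the law of $\mathbf x$ given $\mathcal E_1$ if $I_i=1$, and given $\mathcal E_1^c$ otherwise. There may be one exceptional observation, which is constant with entries bounded by $C\eta\sqrt n$.

Let $i_0$ be the index with $Y_{i_0}=\hat Q$. Let $\mathcal G$ be generated by the labels, $i_0$ and $(U_{i_0},\mathbf x_{i_0})$, and take $\mathcal E_1=\{U>U_{i_0}\}$. Then (G1) follows from (A3) and $U_{i_0}-\tau=O_P(n^{-1/2})$.

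The conditioning restricts each other observation separately to one side of $U_{i_0}$, which gives the laws in (G2). For the exceptional observation, (A2) and a union bound give $\max_{i,k}X_{ik}^2\le2K_n^2\log(np)$ with probability tending to one. This is at most $Cn\eta^2$, because $\log(np)\le C\ell\log(1/\omega)$.

From now on we work conditionally on $\mathcal G$ and use only (G1) and (G2). All estimates are uniform over the conditioning values that satisfy them, so the conclusions also hold unconditionally.

*Step 2: sample moments.* The nonexceptional observations have bounded density with respect to the law of $\mathbf x$. For these, and for fixed $q\ge2$ and $C'$,

$$E\big(|X_{ik}|^qe^{C'X_{ik}^2/L^2}\big)\le CL^{q-2}.\tag{8}$$

On $|X_{ik}|\le L$ this follows from $EX_{ik}^2\le C$. By (A2), the complement contributes at most $CL^qe^{-L^2/(2K_n^2)}$, which tends to zero since $L/K_n\ge c\,\omega^{-\kappa/2}$.

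Summing separately over the two labels and using (G1) gives, for $q=0,1,2$,

$$\frac1n\sum_ia_i^qEX_{ik}=E(\psi^qX_k)+O(t),\qquad\frac1n\sum_ia_i^2E(X_{ij}X_{ik})=s_{jk}+O(\eta).\tag{9}$$

The exceptional observation contributes $O(\eta/\sqrt n)$ and $O(\eta^2)$, respectively.

By (8), Lemma 1(c) applies with $(v,R)=(C,L)$ to the first-order terms, and with $(v,R)=(CL^2,L^2)$ to the products. With probability tending to one, all the corresponding sample means are therefore within $C\omega$ and $C\eta$, respectively, of their expectations.

Define $r_{jk}$ as $\hat r_{jk}$ with $s$ in place of $\hat s$. It follows that, with probability tending to one,

$$\max_{j,k}|\hat s_{jk}-s_{jk}|+\max_{j,k}|\hat r_{jk}-r_{jk}|\le C\eta.\tag{10}$$

For the $k$ that maximizes $|\rho_k|$, (9), (10) and Chebyshev's inequality give

$$|T_k|\ge\sqrt n|\rho_k|\{1-o_P(1)\}-O_P(\ell^{1/4}).$$

Since $\hat c\le\{2\log(2p/\alpha)\}^{1/2}$, this proves Theorem 2(i).

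*Step 3: verification of (B1)–(B3).* Assume now that $\max_k|\rho_k|=O(\omega)$. Since $\psi^2$ is an affine function of $\psi$, the first expression in (9) is $O(\omega)$. Likewise $EX_{ik}=O(\omega)$ for nonexceptional $i$.

Write $\zeta_k=n^{-1/2}\sum_i\zeta_{ik}$ with independent standard normal $\zeta_{ik}$, and let $z_i=(\mathbf x_i,\zeta_{i1},\dots,\zeta_{ip})$. Put

$$V_{ik}=\{a_i(X_{ik}-EX_{ik})/s_k+\sqrt d\,\zeta_{ik}\}/\sqrt{1+d}.$$

Negative indices are obtained by a change of sign. The covariance bound in (B1) follows from (9).

If $d=1/h$, then $g_{jk}\ge d/(1+d)$ for all $j\ne k$ in $J$. If $d=0$, let $\varrho$ be the largest absolute correlation between distinct predictors. For distinct positive $j,k$,

$$2(1\pm r_{jk})=E\{\psi^2(X_j/s_j\pm X_k/s_k)^2\}\ge2\tau_0^2(1-\varrho).$$

As $g_{-k,k}=2$, (B1) holds in both cases.

Let $\xi_{ik}=(a_iX_{ik},\,X_{ik},\,a_i^2X_{ik},\,a_i^2X_{ik}^2)$, with average $\bar\xi_k$ over $i$. Then $\hat\rho_k=\bar\xi_{k1}/s_k+R_k(\bar\xi_k)$, where

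$$R_k(y)=y_1\Big\{\Big(y_4-2y_2y_3+y_2^2\,n^{-1}\sum_ia_i^2\Big)^{-1/2}-s_k^{-1}\Big\}.$$

Consider the box $|y_1|,|y_2|,|y_3|\le C\omega$, $|y_4-s_k^2|\le C\eta$. On it, $|R_k|\le C\omega\eta$ and $|\partial_1R_k|\le C\eta$, and the other partial derivatives are $O(\omega)$.

Let $\Pi_k$ be the coordinatewise projection onto this box, and replace $R_k$ by $R_k\circ\Pi_k$ in the definition of $T_k$. By Step 2, with probability tending to one this changes none of the $T_k$. The modified variables satisfy

$$|T_k-\mu_k-W_k|\le C\sqrt n(t+\omega\eta)\le\varepsilon\sqrt\ell,$$

which is (B3).

Define $T_k^{(i)}$ by replacing $\xi_{ik}$ and $\zeta_{ik}$ with their expectations. For nonexceptional $i$, the derivative bounds give

$$|\sqrt n(T_k-T_k^{(i)})-V_{ik}|\le C\eta(1+|X_{ik}|+X_{ik}^2/L).$$

By (8), condition (B2) holds with $B_{ik}=C(1+|X_{ik}|+X_{ik}^2/L)+|\zeta_{ik}|$. For the exceptional index the left side is zero, and we take $B_{ik}=|\zeta_{ik}|$.

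*Step 4: conclusion.* By (10), $(1-\hat r_{jk})/g_{jk}=1+O_P(h\eta)$ uniformly over $j\ne k$. With Proposition 3(b), this gives $\Lambda=\lambda D\{1+o_P(1)\}$. Proposition 3(c) now proves Theorem 2(ii).

Let $\lambda_*$ be the expected maximum of a centered Gaussian vector with the nonrandom covariance $(r_{jk})_{j,k\in J}$. Given the data, $T^*$ is centered Gaussian with covariance $\hat r$. Lemma 1(a), (10) and Proposition 3(a,b) give

$$\hat c=\lambda_*+O_P(\sqrt\ell/h^2),\qquad M_0=\lambda_*+O_P(\sqrt\ell/h^2),\qquad\lambda_*\ge c\sqrt{\ell/h}.$$

This proves Theorem 2(iii). It also shows that $P\{M_0>(1+1/h)\hat c\}\to0$, since $\lambda_*/h$ dominates $\sqrt\ell/h^2$.

On $\{\hat k\notin A\}$ we have $M\le M_0$. So (2) with $S=J\setminus A$ gives the first claim of Theorem 2(iv).

If $A$ is nonempty and $\log(1+|A|)=o(\ell/h)$, then Proposition 3(a) gives

$$E\max_A|W_k|\le C\sqrt{\log|A|}+C\sqrt\ell/h^2=o(\lambda).$$

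Hence $\mu_{\hat k}/M=1+o_P(1)$ on $\{\hat k\in A\}$, and (2) with $S=A$ gives the second claim.

Theorem 1 is the case $A=\varnothing$ of parts (ii) and (iv). ∎

### A.4 Proof of Theorem 3

(i) Standardize the predictors. Put $\kappa=\delta/(2+\delta)$, $m=\lceil12\ell\rceil$ and $q_0=m/n_0\asymp h\omega^2$. Chernoff's bounds place the $m$th of $n_0$ uniform order statistics in $[q_0/2,2q_0]$, except with probability at most $2e^{-m/6}$.

By the quantile transform and a union bound, with probability tending to one every upper clipping point $u_k$ satisfies $P(X_k>u_k)\le2q_0$ and $P(X_k\ge u_k)\ge q_0/2$. The lower points satisfy the symmetric bounds. Condition on such a pilot.

Let $\tilde X_k$ be the clipped predictor. Markov's inequality gives $|\tilde X_k|\le Cq_0^{-1/(2+\delta)}\le C\omega^{\kappa-1}$, and also $|\tilde X_k|\le|X_k|+C$. Since $P(\tilde X_k\ne X_k)\le4q_0$, Hölder's inequality gives

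$$E|\tilde X_k-X_k|\le Ch\omega^{1+\kappa},\qquad\{E(\tilde X_k-X_k)^2\}^{1/2}\le Ch\omega^\kappa .$$

Here $h\omega^\kappa=O(\eta)=o(1/h)$. Thus the clipped predictors satisfy (A2)–(A4).

Clipping changes $r_{jk}$ by $O(\eta)$ and $\rho_k$ by $O\{\eta(\omega+|\rho_k|)\}$. The bound at the end of Step 2 is therefore unaffected. Under local alternatives, (B1) and (B3) hold with the original $r_{jk}$ and $\mu_k$. Section A.3 now applies.

(ii) Take $\mathcal E_0=\{Y^\dagger>Q\}$ and $\mathcal E_1=\{Y^\dagger>\tilde Q\}$, and let $\mathcal G$ be generated by the pilot and the labels. Then (G2) holds with no exceptional observation.

The Kaplan–Meier estimator has uniform error $O_P(n_0^{-1/2})$ up to any point $y$ with $P(Y^\dagger>y)>0$ (Breslow and Crowley 1974). By (A5), $\tilde Q-Q=O_P(\sqrt{h/n})=o_P(t)$.

On $\mathcal E_0\triangle\mathcal E_1$, either $Y$ or $Y_c$ lies between $Q$ and $\tilde Q$. By (A3) and (A5), the expectation in (G1) is thus at most $C|\tilde Q-Q|$. Also $\bar I=P(\mathcal E_1)+O_P(n^{-1/2})$, so (G1) holds. Steps 2–4 of Section A.3 and the argument for (i) apply with $\psi^\dagger$ and $P(Y^\dagger\le Q)\in(0,1)$ in place of $\psi$ and $\tau$. ∎

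### A.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The function $m$ integrates to zero on each half of $(0,1)$. So $X_k$ is a symmetric sign, and given $X_k=\pm1$ the response has density $1\pm m\in[1/2,3/2]$ and median $1/2$. Thus $H_0$ holds. So do conditions (C1)–(C4) of Xu and An and their growth condition, with $K_n=1$.

Put $\epsilon_i=2\psi_{1/2}(Y_i-\hat Q)$ and $S_k=n^{-1/2}\sum_i\epsilon_iX_{ik}$. Since $\sum_i\epsilon_i=0$ and $\hat\sigma_k\le1$, their statistic is at least $\max_k|S_k|$. Each bootstrap coordinate is exactly standard normal, so their critical value is at most $\sqrt{2\log p}+o(1)$.

Given the responses, the $S_k$ are i.i.d. with mean $\bar\mu=n^{-1/2}\sum_i\epsilon_im(Y_i)$ and variance $1-O_P(n^{-1/3})$. Replacing $\epsilon_i$ by $\operatorname{sign}(Y_i-1/2)$ turns $\bar\mu$ into a centered sum with variance $O(n^{-1/3})$.

Let $N=\#\{i:Y_i\le1/2\}$. The replacement changes $|N-n/2|$ signs, all in the same direction. The affected responses lie within $O_P(n^{-1/2})$ of $1/2$, where $m=1/2+o_P(1)$. Hence $|\bar\mu|=|N-n/2|/\sqrt n+o_P(1)$, which converges in law to the modulus of a nondegenerate normal variable.

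For fixed $a>0$, the Berry–Esseen theorem and $p/\sqrt n\to0$ give, for either sign,

$$p\,P\{\pm(S_1-\bar\mu)>\sqrt{2\log p}-a\mid Y_1,\dots,Y_n\}\to\infty$$

in probability. Thus $\max_k|S_k|\ge\sqrt{2\log p}+|\bar\mu|-o_P(1)$. This exceeds the critical value with probability tending to one. ∎

*Proof of Proposition 2.* Under $P_0$, let $Y$ be uniform and independent of the predictors. Let $P_k$ have density $1+\theta\psi X_k/\sqrt{\tau(1-\tau)}$ with respect to $P_0$. This preserves the laws of $Y$ and of $\mathbf x$, and gives $\rho_k=\theta$.

Let $\mathcal L_k$ be the likelihood ratio of the sample. Under $P_k$, its logarithm has mean $n\theta^2\{1/2+o(1)\}$ and variance $O(n\theta^2)$. By Chebyshev's inequality, $P_k(\mathcal L_k>p^{1-c})\to0$ for some $c>0$. So $\mathcal L_k'=\mathcal L_kI(\mathcal L_k\le p^{1-c})$ has $P_0$-mean tending to one.

Under $P_0$ and given the responses, the $\mathcal L_k'$ are i.i.d., with mean at most one and variance at most $p^{1-c}$. Their average therefore tends to one in $L^1(P_0)$, and so does the average of the $\mathcal L_k$. Hence the total variation distance between the null law of the sample and the uniform mixture of the alternatives tends to zero. ∎

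## References

Adler, R. J., Taylor, J. E. (2007). *Random fields and geometry*. Springer.

Azaïs, J.-M., De Castro, Y., Mourareau, S. (2018). Power of the spacing test for least-angle regression. *Bernoulli, 24*, 465–492.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Breslow, N., Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist., 2*, 437–453.

Carmona, P., Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist., 42*, 215–222.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist., 41*, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist., 50*, 2562–2586.

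Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fan, J., Liao, Y., Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica, 83*, 1497–1541.

Ingster, Y. I., Tsybakov, A. B., Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat., 4*, 1476–1526.

Kim, I., Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli, 30*, 683–711.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica, 46*, 33–50.

Li, G., Li, Y., Tsai, C. L. (2015). Quantile correlations and quantile autoregressive modeling. *J. Amer. Statist. Assoc., 110*, 246–261.

Lockhart, R., Taylor, J., Tibshirani, R. J., Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist., 42*, 413–468.

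Lopes, M. E., Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Luedtke, A. R., van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *J. Amer. Statist. Assoc., 113*, 780–788.

Lugosi, G., Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist., 49*, 393–410.

Tang, Y., Wang, Y., Wang, H. J., Pan, Q. (2022). Conditional marginal test for high dimensional quantile regression. *Statist. Sinica, 32*, 869–892.

Taylor, J. E., Loftus, J. R., Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist., 44*, 743–770.

Tian, X., Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Stat., 44*, 480–499. arXiv:1501.03588.

Tian, X., Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist., 46*, 679–710.

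Wang, H. J., McKeague, I. W., Qian, M. (2018). Testing for marginal linear effects in quantile regression. *J. R. Stat. Soc. Ser. B, 80*, 433–452.

Wu, W., Guo, X., Zhou, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

Xu, K., An, N. (2024). A tuning-free efficient test for marginal linear effects in high-dimensional quantile regression. *Ann. Inst. Statist. Math., 76*, 93–110.
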